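# Recentering and ReLU at Finite Width: A Sharp Threshold for the Odd Point

Claude

*Autonomous unpublished manuscript*

## Abstract

In a deep random network that recenters the batch before each ReLU, one data point is seen to leave the others, which gather in a cluster orthogonal to it. Nachum, Bondaschi, Gastpar and Khina proved a version of this for scalar inputs and a deterministic surrogate of the network. We treat the network itself, with Gaussian weights, finite width $d$, any input dimension and unbounded depth. Every non-constant batch ends, almost surely, in exactly two orthogonal clusters. Now take a batch of size $n$ whose largest distance from the mean exceeds the average distance by a large constant factor, and whose outer points are not near-duplicates. If $d\ge(1+\varepsilon)\log_2 n$, then with probability $1-e^{-\Omega(d)}$ one of the two clusters is a single point. The threshold is sharp: for $d\le\log_2 n$ there are such batches on which the conclusion fails with probability tending to one.

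## Introduction

Batch normalization (BN) [6] makes the representation of each input depend on the rest of its batch. We keep two parts of a BN layer, recentering (RC) and the ReLU non-linearity. Let $X^{(t)}=(x_1^{(t)}|\cdots|x_n^{(t)})$ be the batch at layer $t$. The next layer is computed as follows.

1. Subtract the batch mean $\bar x^{(t)}$ from every column.
2. Multiply by a fresh matrix $W^{(t+1)}$ with $d$ rows and i.i.d. $\mathcal N(0,2/d)$ entries.
3. Apply ReLU coordinatewise:

$$X^{(t+1)}=\mathrm{ReLU}\big(W^{(t+1)}(X^{(t)}-\bar x^{(t)})\big).\tag{1}$$

Nachum et al. [9] found experimentally that (1) produces a cluster and one *odd* point. Their main theorem replaces $W^{(t)}$ by the fixed matrix $\binom{I}{-I}$ and takes distinct scalar inputs. In that model the angles between the $n-2$ inner points tend to zero. In the limit, each inner point is at most $3/(n-2)$ times as long as an extreme point, and is within $\sqrt2\pi/(n-2)$ of being orthogonal to an extreme point. For Gaussian weights, they prove statements about a single layer, in expectation, when the odd point is already present.

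### Our Contribution

We prove that the odd point forms in a single realization of (1), and we find the width that this requires.

| | Main theorem of [9] | This work |
|---|---|---|
| Weights | $\binom{I}{-I}$ | i.i.d. Gaussian |
| Width | $2^t$ at layer $t$ | any $d\ge(1+\varepsilon)\log_2n$ (sharp) |
| Inputs | distinct scalars | spread batches, any dimension |
| Points outside the cluster | one or two | exactly one |
| Cluster | angles tend to zero | all points equal |
| Angle to the cluster | $\pi/2-O(1/n)$ | exactly $\pi/2$ |

- Theorem 1 gives the final geometry for every batch and every width.
- Theorem 2, the main result, shows that the smaller cluster is a single point. No input needs an initial advantage: a constant fraction of the batch may tie for the largest distance from the mean.
- Theorem 3 gives the matching lower bound on the width.

**The proofs are given in the Appendix.**

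> **Notation.** We write $y_j=x_j-\bar x$ for the centered points, $r_j=\|y_j\|$ for their radii, $m=\frac1n\sum_jr_j$ and $M=\max_jr_j$. A prime marks the value at the next layer. The angle between $u$ and $v$ is $\angle(u,v)$, taken to be $0$ if either vector vanishes. The positive constants $c,C$ do not depend on $n$, $d$ or the batch.

### Related Work

Daneshmand et al. [2] showed that rescaling orthogonalizes the batch in deep linear networks. Yang et al. [12] studied full BN at infinite width and found symmetry breaking for rapidly growing activations. Joudaki et al. [8] examined how well such predictions transfer to finite width.

Several ingredients come from work on networks without normalization. Cho and Saul [1] computed the ReLU kernel, and Jakub and Nica [7] computed finite-width corrections to the angle between two inputs. Hanin and Nica [5] used sign symmetry to replace ReLU gates by independent coins. Rister and Rubin [10] used the fact that a layer sends a given point to zero with probability $2^{-d}$ to relate width to the logarithm of the *depth*. The use of harmonic functions for random matrix products goes back to Furstenberg [4]. Bounding a probability from below by a change of measure is standard in large deviations [3].

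## I. Every Batch Ends in Two Clusters

Two points merge when all neurons are off for both. RC prevents the whole batch from merging in this way.

**Theorem 1.** *Let $d\ge1$, let $X^{(0)}$ be non-constant, and let $\tau$ be the first layer with exactly two distinct columns. Then $\mathbb E\tau\le(n-2)6^d$. Almost surely, the partition of the batch at layer $\tau$ never changes again. If $J$ is a smallest part and $k=|J|$, then for $t>\tau$*

$$x_j^{(t)}=\lambda_t(n-k)\,\mathrm{ReLU}(g_t)\quad(j\in J),\qquad x_j^{(t)}=\lambda_tk\,\mathrm{ReLU}(-g_t)\quad(j\notin J),$$

*where $\lambda_t>0$ and $g_{\tau+1},g_{\tau+2},\dots$ are independent standard Gaussian vectors in $\mathbb R^d$.*

The two clusters have disjoint supports. The picture described in [9] is therefore precisely the event $|J|=1$.

## II. Above Width $\log_2 n$, One Cluster Is a Single Point

We first explain the threshold informally.

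1. Points far from the mean align with each other, and RC shortens them all by about the same amount. The shorter ones fall back into the bulk first.
2. When only a few far points remain, the shift is about $1/n$ of their length. Separating the last two takes about $n$ layers.
3. Aligned points are switched off together, and so merge for good, about once in $2^d$ layers.

A single point should survive when separation is faster than merging, that is, when $2^d\gg n$.

**Definition (spread batch).** A batch is *$K$-spread* if $M\ge Km>0$, and $\|y_j-y_k\|\ge n^{-10}M$ for all $j\ne k$ with $r_j,r_k\ge M/K$.

**Example.** Sample $n$ points independently from a fixed distribution with bounded density, finite mean and unbounded support, such as a non-degenerate Gaussian. With probability tending to one, $m$ is bounded, $M$ exceeds any given constant, $M\le n^2$, and all distances exceed $n^{-3}$. So the batch is $K$-spread for any fixed $K$. A symmetric example has $\lfloor n/K\rfloor$ equally spaced points on a circle and all other points at its center.

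**Theorem 2.** *For every $\varepsilon\in(0,1)$ there are $K,n_0,c,C>0$ with the following property. Let $n\ge n_0$ and $d\ge(1+\varepsilon)\log_2n$, and let $X^{(0)}$ be a $K$-spread batch of any dimension. With probability at least $1-e^{-cd}$, there is an index $i$ such that:*

1. *At layer $2\lceil n2^{\varepsilon d/10}\rceil$, we have $r_j\le Cr_i/n$ for all $j\ne i$.*
2. *$\tau\le2^{(1+\varepsilon)d}$ and $J=\{i\}$. Hence, at every later layer, all points other than $x_i$ are equal to each other and orthogonal to $x_i$.*

*Interpretation of the theorem.* The odd point escapes first (item 1). At logarithmic width this takes $n^{1+O(\varepsilon)}$ layers. The other points then merge exactly (item 2). From then on, the ratio between the norm of the cluster and the norm of the odd point is

$$\frac1{n-1}\cdot\frac{\|\mathrm{ReLU}(-g_t)\|}{\|\mathrm{ReLU}(g_t)\|}.$$

Up to scale and a fluctuation of order $d^{-1/2}$ in this ratio, this is the invariant representation of [9]. The depth in item 2 is nearly optimal, since two given distinct points merge with probability at most $2^{-d}$ per layer.

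## III. Below Width $\log_2 n$, the Odd Point Can Fail to Appear

**Theorem 3.** *Let $2\le k\le n/4$ and $k2^d\le2n$. There is a batch of $n$ distinct scalars that is $\frac n{3k}$-spread and satisfies $\mathbb P(|J|=k)\ge1-Cn^{-c}$, where $c,C$ are absolute constants.*

Taking $k=2$ shows that Theorem 2 is false for $d\le\log_2n$, however large $K$ is. Narrower networks can end with about $n/2^d$ points in the smaller cluster.

**Remark.** The Gram matrix of the surrogate in [9] equals the *expected* Gram matrix of (1) with $d=1$. Indeed, its $2^t$ rows list the sign patterns of the weights, and each weight has second moment $2$. Theorem 3 shows that a typical realization can differ from this average.

## Discussion

The hypothesis $M\ge Km$ is a real restriction. Equally spaced points on an interval and regular simplices do not satisfy it, and for them we prove only Theorem 1. By the Markov property, Theorem 2 applies from any layer at which the batch is spread. Whether every large, well-separated batch reaches such a layer with high probability remains open. We have not made $K$ and $n_0$ explicit. The lower bound is a worst-case statement, and it would be interesting to know the law of $|J|$ for random data below the threshold.

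## References

[1] Y. Cho and L. Saul. Kernel methods for deep learning. NeurIPS, 2009.

[2] H. Daneshmand, A. Joudaki and F. Bach. Batch normalization orthogonalizes representations in deep random networks. NeurIPS, 2021.

[3] P. Dupuis and R. Ellis. *A Weak Convergence Approach to the Theory of Large Deviations*. Wiley, 1997.

[4] H. Furstenberg. Noncommuting random products. Trans. Amer. Math. Soc. 108, 1963.

[5] B. Hanin and M. Nica. Products of many large random matrices and gradients in deep neural networks. arXiv:1812.05994.

[6] S. Ioffe and C. Szegedy. Batch normalization: Accelerating deep network training by reducing internal covariate shift. ICML, 2015.

[7] C. Jakub and M. Nica. Depth degeneracy in neural networks: Vanishing angles in fully connected ReLU networks on initialization. JMLR 25, 2024.

[8] A. Joudaki, H. Daneshmand and F. Bach. On bridging the gap between mean field and finite width in deep random neural networks with batch normalization. arXiv:2205.13076.

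[9] I. Nachum, M. Bondaschi, M. Gastpar and A. Khina. Batch normalization decomposed. arXiv:2412.02843.

[10] B. Rister and D. Rubin. Probabilistic bounds on neuron death in deep rectifier networks. arXiv:2007.06192.

[11] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[12] G. Yang, J. Pennington, V. Rao, J. Sohl-Dickstein and S. Schoenholz. A mean field theory of batch normalization. ICLR, 2019.

## Appendix A. Proof of Theorem 1

If the batch is non-constant, then almost surely each row of $W(X-\bar x)$ is nonzero. The row sums to zero, so it has entries of both signs, and the next batch is non-constant. Equal columns stay equal.

Among three distinct centered points, either one is zero or two form an angle of at most $2\pi/3$. So there is a pair for which each neuron is off on both points with probability at least $1/6$. The number of distinct columns therefore drops with probability at least $6^{-d}$ per layer, and at most $n-2$ drops are needed.

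With two clusters whose difference is $u$, the centered points are $\frac{n-k}nu$ and $-\frac knu$. The stated formula follows because $Wu$ is isotropic Gaussian. ∎

## Appendix B. Estimates for One Layer

In Appendices B–E, $n$ is large and $n\le2^d$. A *step* is the passage from one layer to the next. One-step expectations are conditional on the past. Put

$$F(y)=\mathrm{ReLU}(Wy),\qquad b=\tfrac1n\textstyle\sum_jF(y_j),\qquad\text{so that}\quad y_j'=F(y_j)-b.$$

The *gate matrix* of $y\neq0$ is the diagonal $0/1$ matrix $D$ with $F(y)=DWy$.

**Means.** For $\theta=\angle(u,v)$, the formula of [1] is

$$\mathbb E\langle F(u),F(v)\rangle=\|u\|\|v\|\kappa(\theta),\qquad\kappa(\theta)=\frac{\sin\theta+(\pi-\theta)\cos\theta}{\pi}.$$

Since $\kappa(\theta)-\cos\theta\asymp\theta^3$,

$$\mathbb E\|F(u)-F(v)\|^2=\|u-v\|^2-\mathcal L,\qquad\mathcal L\asymp\|u\|\|v\|\theta^3.\tag{2}$$

Also $\kappa(\theta)-\frac12\cos\theta\in[\frac1\pi,\frac12]$. Because $\sum_jy_j=0$, the cosine terms cancel when we average over the batch. Thus, for every unit vector $e$,

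$$\frac m\pi\le\mathbb E\langle F(e),b\rangle\le\frac m2,\qquad\frac{m^2}\pi\le\mathbb E\|b\|^2\le\frac{m^2}2,\qquad\mathbb E\|b^e\|^2\ge\frac{m^2}{2\pi}.\tag{3}$$

Here $b^e$ is the restriction of $b$ to the neurons that are off for $e$. The last bound holds because $b=\frac1{2n}\sum_j|Wy_j|$ does not change when a row of $W$ changes sign.

**Typical steps.** Each of

$$\|F(e)\|^2,\quad\|DWe\|^2,\quad\frac{\|F(u)-F(v)\|^2}{\|u-v\|^2},\quad\frac{\langle F(e),b\rangle}m,\quad\frac{\|b\|^2}{m^2},\quad\frac{\|b^e\|^2}{m^2}$$

is an average of $d$ i.i.d. terms with bounded sub-exponential norm. By Bernstein's inequality [11], it is within $\xi\le1$ of its mean except with probability $2e^{-c\xi^2d}$. A step is *typical* if this holds for the vectors under discussion. Unless stated otherwise, $\xi$ is a small constant.

**Bounded steps.** A step is *bounded* if $\|Wv\|\le L\|v\|$ on the span of any two of the $y_j$, and $\|Wy_j\|\ge r_j/L$ for all $j$. In that case $\|b\|\le Lm$. For a large absolute constant $L$, chi-square tails and a union bound show that a step is bounded except with probability $e^{-50d}$.

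**Crashes.** A step is a *$\rho$-crash* of $j$ if $\|F(y_j)\|<\rho r_j$. For a standard normal $g$, we have $\mathbb Ee^{-\mathrm{ReLU}(g)^2/\rho}\le\frac12(1+\sqrt\rho)$. So for $\rho\le1$, Chernoff's bound gives

$$\mathbb P(\rho\text{-crash of }j)\le2^{-d}e^{2\sqrt\rho\,d}.\tag{4}$$

We encode a pair of vectors, with $u\ne0$, by the point $z(u,v)=\frac{\|v\|}{\|u\|}e^{\mathrm i\angle(u,v)}$ of the closed upper half-plane. The next lemma holds for every $d\ge1$.

**Lemma 4.** *Let $H\ge0$ be harmonic in the upper half-plane and continuous up to $\mathbb R\setminus\{0\}$. For $u,v\neq0$ and the gate matrix $D$ of any nonzero vector,*

$$\mathbb E[H(z(DWu,DWv));D\ne0]\le H(z(u,v)).$$

*Proof.* Flipping the sign of a row flips its gate and preserves the products of its responses to $u$ and $v$. So, as in [5], we may take the gates to be fair coins independent of $W$. Given $\ell\ge1$ open gates, the image of $z=z(u,v)$ is

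$$\operatorname{Re}z+\Omega\operatorname{Im}z,\qquad\Omega=z(g,h),\tag{5}$$

where $g,h$ are independent standard Gaussian vectors in $\mathbb R^\ell$. Rotating the pair $(g,h)$ by $\phi$ sends $\Omega$ to $(\Omega\cos\phi-\sin\phi)/(\Omega\sin\phi+\cos\phi)$. Hence the law of $\Omega$ is invariant under hyperbolic rotations about $\mathrm i$. For $\ell\ge2$ the claim is the mean value property. For $\ell=1$ it follows from that property and Fatou's lemma. ∎

By the central limit theorem, $\sqrt d(\Omega-\mathrm i)$ converges to a non-degenerate planar Gaussian as $d\to\infty$.

Now let $e,f$ be unit vectors at angle $\theta$, and fix $\rho\le\frac12$. Let $G_0$ be the event that $\|W\|\le2L$ on their span and $\|F(e)\|,\|F(f)\|\ge\rho$. On $G_0$ put

$$a^\circ=\log\frac{\|F(f)\|}{\|F(e)\|},\qquad\theta^\circ=\angle(F(e),F(f)).$$

Off $G_0$ set both to zero. Let $\bar\theta=\arccos\kappa(\theta)$, so that $\bar\theta\asymp\theta$ and $\theta-\bar\theta\asymp\theta^2$. Finally, let $\chi(\theta)=\theta+(1-e^{-d\theta})/d$, which is concave with $1\le\chi'\le2$.

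**Lemma 5.** *With constants depending on $\rho$:*

*(a) $\mathbb Ea^\circ=0$ and $|\mathbb E\theta^\circ-\bar\theta|\le C\theta/d$. The variable $|a^\circ|+|\theta^\circ-\bar\theta|$ is at most $C\theta$, and it exceeds $x\theta$ with probability at most $Ce^{-cdx^2}$.*

*(b) For every $A\in(0,1)$ there is $\gamma>0$ such that $\mathbb Ee^{2p(a^\circ+A\chi(\theta^\circ)-A\chi(\theta))}\le1$ for $0\le p\le\gamma d$.*

*Proof.* Assume $\theta>0$.

(a) Exchanging $e$ and $f$ gives $\mathbb Ea^\circ=0$. The bound $C\theta$ follows from the Lipschitz property of $F$ on $G_0$. The quantities

$$\|F(e)\|^2,\qquad\frac{\|F(f)\|^2-\|F(e)\|^2}{\theta},\qquad\frac{\|F(f)-F(e)\|^2}{\theta^2}$$

are averages of $d$ i.i.d. terms with bounded sub-exponential norm. By the law of cosines, $a^\circ/\theta$ and $\theta^\circ/\theta$ are functions of these three averages. On a fixed neighborhood of the means, these functions have first and second derivatives bounded uniformly in $\theta$. At the means they equal $0$ and $\bar\theta/\theta$. Bernstein's inequality gives the tail bound, and Taylor's formula gives the bound on the mean.

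(b) We claim that

$$\mathbb E\chi(\theta^\circ)\le\chi(\theta)-c\theta^2.\tag{6}$$

For $\theta\ge C_0/d$ with $C_0$ large, this follows from (a) and concavity.

Let $\theta<C_0/d$. On $G_0$, the map $F$ does not vanish on the arc from $e$ to $f$, so $\theta^\circ$ is at most the length of the image of that arc under $F/\|F\|$. At each point of the arc, the speed of the image has mean at most one, by Lemma 4 with $H=\operatorname{Im}$. Hence $\mathbb E\theta^\circ\le\theta$.

Next, the expansion in (a) gives

$$\theta^\circ/\theta-1=\tfrac12\big(\|F(f)-F(e)\|^2/\theta^2-\|F(e)\|^2\big)+O_{\mathbb P}(1/d).$$

As $\theta\to0$, the summands on the right converge in $L^2$ to $1_{g>0}(h^2-g^2)$, with $g,h$ independent standard normals. By the central limit theorem, $\mathbb E[(\theta^\circ-\theta)^2;\theta^\circ\le2\theta]\ge c\theta^2/d$. Since $\chi''\le-de^{-2C_0}$ on $[0,2\theta]$, (6) follows.

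Thus $a^\circ+A\chi(\theta^\circ)-A\chi(\theta)$ has mean at most $-cA\theta^2$. By (a), it is sub-Gaussian with variance proxy $C\theta^2/d$. The expectation in (b) is therefore at most $\exp(-2pcA\theta^2+Cp^2\theta^2/d)\le1$. ∎

## Appendix C. Proof of Theorem 2: A Lead Is Kept

Put $\eta=\varepsilon/20$ and $T=\lceil n2^{2\eta d}\rceil$. Note that $n\le2^{(1-10\eta)d}$. By (4), we can fix $\rho\le\frac12$ so that a $\rho$-crash has probability at most $2^{-(1-\eta)d}$. Let $G_i$ be the event that the step is bounded and is not a $\rho$-crash of $i$. Define

$$c_0=\frac\rho{50L},\qquad\mu=\frac m{r_i},\qquad\Psi_j=\frac{r_j}{r_i}\,e^{A\chi(\angle(y_i,y_j))},\qquad p=\gamma d.$$

Here $A$ is a small absolute constant, so that $e^{A\chi}\le1.01$, and $\gamma\le1$ is small in terms of $\rho$.

**Lemma 6.** *If $r_j,m\le c_0r_i$, then*

$$\mathbb E[\Psi_j'^{\,p};G_i]\le\Psi_j^p-c\mu\Psi_j^{p-1}+(0.95\mu)^p.$$

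*Proof.* On $G_i$ we have $r_i'\ge\rho r_i/2$ and $r_j'\le L(r_j+m)$.

First let $r_j\le0.9m$. On a typical step, (3) gives

$$r_j'^2\le r_j^2-2r_jm/\pi+m^2/2+C\xi m^2\le0.74m^2,\qquad r_i'\ge0.98r_i,$$

so $\Psi_j'\le0.89\mu$. On all of $G_i$ we have $\Psi_j'\le C\mu$. For small $\gamma$ the expectation is therefore at most $2(0.89\mu)^p$. This suffices because $\Psi_j\le0.91\mu$.

Now let $\alpha=m/r_j<10/9$. Since $\alpha\Psi_j\ge\mu$, it suffices to bound the expectation by $(1-c\alpha)\Psi_j^p$. Write $\log(\Psi_j'/\Psi_j)=U+Y$, where $U$ is the change caused by $F$ and $Y$ is the change caused by subtracting $b$. On a typical step,

$$\frac{r_j'^2}{\|F(y_j)\|^2}\le1-\frac{2\alpha}\pi+\frac{\alpha^2}2+C\xi\alpha\le1-0.08\alpha,\qquad\frac{r_i'}{\|F(y_i)\|}\ge1-0.51\mu.$$

Here $\mu\le\alpha/50$, and subtracting $b$ changes the angle by at most an absolute constant times $\alpha$. For small $A$ we get $Y\le-0.02\alpha$.

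Suppose $\angle(y_i,y_j)\ge\rho/(2L)$. By Lemma 5(a), $U\le-c$ except with probability $Ce^{-cd}$. Since $\Psi_j'\le C\Psi_j$ on $G_i$, the expectation is at most $\Psi_j^p/2$ for small $\gamma$.

For smaller angles, $G_i$ implies $\|F(y_j)\|\ge\rho r_j/2$. Then $\mathbb E[e^{2pU};G_i]\le1$ by Lemma 5(b). Also $Y\le C\alpha$ on $G_i$, so for small $\gamma$,

$$\mathbb E[e^{2pY};G_i]\le e^{-0.04p\alpha}\big(1+Ce^{-cd}(e^{Cp\alpha}-1)\big)\le e^{-0.02p\alpha}.$$

The Cauchy–Schwarz inequality completes the proof. ∎

Let $S$ be a set of indices that satisfy the hypothesis of Lemma 6. Put $Z=\frac1n\sum_{j\in S}\Psi_j^p$ and $\mu_{\rm out}=\frac1n\sum_{j\notin S}r_j/r_i$. Then

$$\mathbb E[Z';G_i]\le(1-c/n)Z+(25\mu_{\rm out})^p.\tag{7}$$

To see this, sum Lemma 6 over $S$. Half of the negative term gives the factor $1-c/n$, because $\mu\ge1/n$ and $\Psi_j\le1$. If $\mu\le25\mu_{\rm out}$, we are done. Otherwise Jensen's inequality gives $\frac1n\sum_S\Psi_j^{p-1}\ge(0.96\mu)^{p-1}$, and the other half absorbs $(0.95\mu)^p$.

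We repeatedly use the maximal inequality: a nonnegative process with $\mathbb EZ'\le Z+h$ reaches $z$ within $N$ steps with probability at most $(Z_0+Nh)/z$.

Define $B$ by $(50/B)^p=2^{-20d}$. It depends only on $\gamma$. We say that $i$ *leads* if $r_j\le(c_0/B)r_i$ for all $j\ne i$, and that $i$ *dominates* if $r_j\le Br_i/n$ for all $j\ne i$. Given a starting layer $t_0$, a layer $t\ge t_0$ is *clean* if $G_i$ holds at every step between $t_0$ and $t$.

**Lemma 7.** *Each of the following fails with conditional probability at most $2^{-10d}$.*

*(a) If $i$ leads at $t_0$, it dominates at every clean layer in $[t_0+T,t_0+4^d]$.*

*(b) If $i$ dominates at $t_0$, then $\max_{j\ne i}r_j\le B^2r_i/n$ at every clean layer in $[t_0,t_0+4^d]$.*

*Proof.* Use (7) with $S=[n]\setminus\{i\}$, so that $\mu_{\rm out}=1/n$. Kill the process when $G_i$ fails.

For (a), $Z$ starts below $(2c_0/B)^p$. By the maximal inequality it stays below $(c_0/2)^p/n$, except with probability $2^{-15d}$. Below this level the hypotheses of (7) hold, and we also kill the process above it. Since $T\ge nd^3$, iterating (7) gives $\mathbb EZ_t\le Cn(25/n)^p$ for $t\ge t_0+T$. Apply Markov's inequality at level $(B/n)^p/n$ and sum over $t$.

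For (b), $Z$ starts below $(2B/n)^p$. Apply the maximal inequality at level $(B^2/n)^p/n$. ∎

## Appendix D. Proof of Theorem 2: Ties Are Broken

Given $\delta,\alpha_0>0$, call $j$ and $k$ *tied up to layer $t$* if, up to that layer, all steps are bounded, none is a $\delta$-crash of $j$ or $k$, and

$$\delta\le r_j/r_k\le1/\delta,\qquad m\le\alpha_0\min(r_j,r_k).$$

**Lemma 8.** *For every $\delta\in(0,\frac12)$ there is $\alpha_0>0$, depending on $\delta$ and $\eta$, with the following property. If $\|y_j-y_k\|\ge n^{-10}r_k$ initially, then $j$ and $k$ are tied up to layer $T$ with probability at most $2^{-10d}$.*

*Proof.* Put $u=y_k$, $v=y_j$, and

$$w=z(u,v-u)=se^{\mathrm i\psi},\qquad a=\log\frac{\|v\|}{\|u\|},\qquad\theta=\angle(u,v),\qquad\alpha=\frac m{\|u\|}.$$

Then $1/n\le\alpha\le\alpha_0$. Let $G$ be the event that the tie survives the next step. Subtracting $b$ does not change the difference of the two points. On $G$, it changes their directions and the logarithms of their norms by $O(\alpha)$. On a typical step, (3) gives

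$$\|u'\|\le(1-\alpha/4)\|F(u)\|,\qquad\angle(u',F(u))\le2\alpha.\tag{8}$$

**Part 1: very close points separate.** Let $q=1/64$, $H(w)=\operatorname{Re}\big[(w/\mathrm i)^{-2q}\big]$ and $V=\sqrt H$. Then $V\asymp s^{-q}$, $|\nabla\log V|\asymp1/s$ and $|\partial_\psi\log V|\le4q^2$. We claim that

$$\mathbb E[V(w');G]\le\begin{cases}(1-c/n)V(w),&s\le d^{-10},\\ Cd^2,&s>d^{-10}.\end{cases}\tag{9}$$

Let $D$ be the gate matrix of $u$. We pass from $w$ to $w'$ through

$$\tilde w=z(DWu,DW(v-u)),\qquad w^\circ=z(F(u),F(v)-F(u)).$$

On $G$, some coordinate of $Wu$ is at least $\delta\|u\|/\sqrt d$. Looking at that coordinate shows that both difference vectors above have norm at least $\min\{\delta\|u\|/\sqrt d,\ \min_\ell|(W(v-u))_\ell|\}$. A normal variable has a finite moment of order $-1/2$, so

$$\mathbb E[V(\tilde w)^2+V(w^\circ)^2;G]\le Cd^2V(w)^2.\tag{10}$$

This gives the second case of (9). Assume now that $s\le d^{-10}$.

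Put $x=1_{D\ne0}H(\tilde w)/H(w)$. Lemma 4 gives $\mathbb Ex\le1$. By (5) and the Gaussian limit of $\Omega$, we have $|x-1|\ge c\sin\psi/\sqrt d$ with probability at least $c$. The identity $\sqrt x=\frac12(1+x)-\frac12(\sqrt x-1)^2$ then yields

$$\mathbb E[V(\tilde w);G]\le(1-c\sin^2\psi/d)V(w).$$

We have $w^\circ=\tilde w$ unless some gate differs between $u$ and $v$. That event has probability at most $d\theta/\pi\le Cd^{-9}\sin\psi$. On $G$, both $w^\circ$ and $\tilde w$ lie within $Cs\sin\psi$ of $w$. So if $\sin\psi$ is below a small constant, replacing $\tilde w$ by $w^\circ$ costs at most $Cd^{-9}\sin^2\psi\,V(w)$. Otherwise it costs at most $Cd^{-3}V(w)$, by (10) and Cauchy–Schwarz. In both cases $\mathbb E[V(w^\circ);G]\le V(w)$.

Finally, subtracting $b$ raises $\log V$ by at most $C\alpha$ on $G$. By (8), on a typical step the change is at most $-q\alpha/4+8q^2\alpha=-q\alpha/8$. By (10), atypical steps contribute an error of at most $C\alpha de^{-cd}V(w)$. This proves (9).

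**Part 2: separated points can break the tie.** We claim that from any layer $t\ge1$ with $s>d^{-10}$, the tie ends within $nd$ steps with probability at least $2^{-\eta d}$.

While the tie lasts, $\theta\le\pi/2+C\alpha_0\le2$. Therefore any displacement of $(a,\theta)$ of length $\zeta\theta$, with $\zeta$ small, is produced by a linear map $R$ that fixes $u$, where $R-I$ has rank one and norm $O(\zeta)$. We *push* the pair by using $WR$ in place of $W$. This costs relative entropy at most $Cd\zeta^2$. It is equivalent to applying $R$ to the centered batch and then taking an ordinary step, to which (8) and Lemma 5, with $\rho=\delta/2$, apply.

If $G_0$ fails in a pushed step, or $\|b\|>Lm$, the tie is over. To define a final value of $(a,\theta)$ in that case, we use the convention of Lemma 5 and omit the subtraction of $b$.

We use the following observation. Let a process $U$ start at or above $x$ and never exceed $C_1x$. Stop it with *failure* when it falls below $x/2$, and with *success* when it reaches a target or the tie ends. Suppose that pushes of length $\lambda\theta^2$ give it drift at least

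$$\tfrac12\lambda\theta^2+c_1x/n.\tag{11}$$

Then, under the original law,

$$\mathbb P(\text{success within }C_2n\text{ steps})\ge e^{-C_2(1+\lambda xd)},\tag{12}$$

where $C_2$ does not depend on $\lambda$ or $x$ except through $c_1$ and $C_1$.

To prove (12), let $Q$ be the pushed law. Optional stopping bounds the expected duration by $C_1n/c_1$, and bounds $\mathbb E_Q\sum\lambda\theta^2$ by $2C_1x$. The total relative entropy $\mathcal E$ is thus $O(\lambda xd)$. Optional stopping also gives success with $Q$-probability at least $1/(2C_1)$. By Markov's inequality, the event $E$ in (12) has $Q(E)\ge1/(4C_1)$ for large $C_2$. The entropy inequality $Q(E)\log(1/\mathbb P(E))\le\mathcal E+\log2$ gives (12).

Fix a small constant $s_0$. We proceed in three stages.

*(i) Reaching distance $s_0$.* Take $U=\sigma:=\sqrt{a^2+\theta^2}=|\log(1+w)|$, started at $x\le s_0$ and with target $2x$. Push $(a,\theta)$ away from the origin, with $\lambda=C_3(1+1/(dx))$. The size $\zeta=\lambda\theta$ is then small. By Lemma 5(a) and convexity of the norm, applying $F$ lowers the mean of $\sigma$ by at most

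$$C\frac\theta\sigma\Big(\theta^2+\frac\theta d\Big)\le\tfrac12\lambda\theta^2$$

for large $C_3$. The function $\log\sigma-\log s$ is Lipschitz near $w=0$. So subtracting $b$ changes $\log\sigma$ by $\log(\|F(u)\|/\|u'\|)+O(\alpha\sigma)$. By (8), this raises the mean of $\sigma$ by at least $c\alpha x$. Hence (11) holds, with constants independent of $x$ and $s_0$. After $O(\log d)$ doublings, either the tie has ended or $\sigma\ge s_0$. By (12), this has probability at least $d^{-C}e^{-Cs_0d}$.

*(ii) Making the radii differ.* Exchange $u$ and $v$ if necessary, so that $a\ge0$. Put $s_1=s_0^2/4$. If $a<s_1$, then $\theta\ge s_0/2$, and we push $a$ up by $s_0\theta$ once. If $\alpha_0\ll s_1$, Lemma 5(a) gives $a'\ge s_1$ with $Q$-probability at least $1/2$. By the entropy inequality, the original probability is at least $ce^{-Cs_0^2d}$.

*(iii) Ending the tie.* Take $U=a$ and $x=s_1$, with target $\log(2/\delta)$. Push $a$ up, with a small constant $\lambda$. Applying $F$ does not change the mean of $a$. Let $b_u,b_v$ be the components of $b$ along $F(u),F(v)$. Subtracting $b$ adds

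$$\frac{b_u}{\|F(u)\|}-\frac{b_v}{\|F(v)\|}+O(\alpha^2)$$

to $a$, and $|b_u-b_v|\le Cm\theta$. Except with probability $Ce^{-cd}$, we have $b_u\ge m/4$ and $\|F(v)\|\ge e^{s_1/4}\|F(u)\|$. The drift is therefore at least

$$\lambda\theta^2+c\alpha s_1-C\alpha\theta-C\alpha^2.$$

This implies (11) once $\alpha_0\ll\lambda s_1$. The stage succeeds with probability at least $e^{-C(1+\lambda d)}$, where $C$ depends on $s_1$ and $\delta$ but not on $\lambda$.

Choosing $s_0$, then $\lambda$, then $\alpha_0$ small enough proves the claim.

**Part 3: repetition.** By (9) and the initial separation, $\mathbb E[V(w_t);\text{tied up to }t]\le4^d$ for all $t$. The interval $[1,T]$ contains $\lceil d^22^{\eta d}\rceil$ disjoint blocks of length $2nd^2$.

While the tie lasts, $V\ge c$. So by (9), the probability of remaining tied with $s\le d^{-10}$ throughout the first half of a given block is at most $C4^de^{-cd^2}$. Otherwise, Part 2 applies from a stopping time in that half. The tie therefore survives all blocks with probability at most $Cd^28^de^{-cd^2}+e^{-d^2}\le2^{-10d}$. ∎

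**Lemma 9.** *For large $K$ and a $K$-spread batch, some index leads at layer $T$ with probability at least $1-e^{-cd}$.*

*Proof.* We keep a reference index $i$, initially one of largest radius. Whenever some radius exceeds $2r_i$, we replace $i$ by an index of largest radius. Thus $M\le2r_i$ always. A replacement does not increase any $\Psi_j$, so Lemma 6 and (7) remain valid. The event $G_i$ fails during the first $T$ steps with probability at most $2T2^{-(1-\eta)d}\le e^{-cd}$. We kill all processes if it does.

Put $\beta=K^{-1/2}$, and let $S$ consist of the indices with initial radius at most $\beta M$. At most $\beta n$ indices lie outside $S$, so $\mu_{\rm out}\le2\beta$ at all times. Apply (7) and the maximal inequality at level $(B\beta)^p/n$. Except with probability $2^{-15d}$, we get $r_j\le B\beta r_i$ on $S$, and hence

$$\mu\le(B+2)\beta\quad\text{at all layers up to }T.\tag{13}$$

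Put $\delta_0=c_0/B^2$, and call $j$ *eliminated* once $r_j\le\delta_0r_i$. For large $K$, (13) gives $\mu\le\delta_0$. By Lemma 6 and the maximal inequality, all eliminated indices keep $r_j\le B\delta_0r_i=(c_0/B)r_i$ up to layer $T$, except with probability $2^{-15d}$. In particular, the reference index is not among them.

Suppose two indices are not eliminated by layer $T$. Their radii stay in $[\delta_0r_i,2r_i]$. For $K\ge1/\delta_0$, they are initially $n^{-10}M$ apart. Put $\delta=\rho\delta_0/8$. A $\delta$-crash of either one would leave it with radius at most $(2\delta+L\mu)r_i\le\delta_0r_i'$, which would eliminate it. By (13), for large $K$ the two indices are therefore tied up to $T$. By Lemma 8, some pair does this with probability at most $n^22^{-10d}$.

Outside these events every index but $i$ is eliminated, so $i$ leads. ∎

## Appendix E. Proof of Theorem 2: The Cluster Merges

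Merging takes about $2^d$ steps, and the leading point may crash in the meantime. We show that the cluster is usually so tight that a crash does not destroy the lead. Its relative diameter is

$$\omega=\frac n{r_i}\max_{j,k\ne i}\|y_j-y_k\|.$$

Let $N=\lfloor e^{c_2d}\rfloor\le2^{\eta d}$, where $c_2$ is a small constant.

**Lemma 10.** *For every $\omega_0\in(0,1)$ there is $c_3>0$ with the following property. Suppose $i$ dominates at $t_0$. Among the $N$ layers starting at $t_0$, the expected number of clean layers with $\omega>\omega_0$ is at most $Ne^{-c_3d}$. The expected number of clean layers with $\omega>1/\log n$ is at most $N/4$.*

*Proof.* Stop when $G_i$ or the bound in Lemma 7(b) fails. The second possibility costs at most $2^{-10d}N$ in the expectations. Before stopping, $m\asymp r_i/n$ and $r_j\le Cm$ for $j\ne i$. We prove two bounds on expected fractions of the $N$ layers, counting only layers before stopping.

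- (I) For $1/\log n\le\omega_*\le1$, the fraction with $\omega>\omega_*$ is at most $C\omega_*^{-2}(N^{-1}+n^2e^{-c\omega_*^2d})$.
- (II) If $d\le\log^4n$, the fraction with $\omega>1/\log n$ is at most $n^{-c}$.

The first assertion follows from (I) when $d/\log n$ exceeds a large constant, and from (II) otherwise. The second follows from (I) when $d>\log^4n$, and from (II) otherwise.

*Proof of (I).* Let $\xi$ be a small multiple of $\omega_*$. Consider two consecutive steps that are typical for all pairs. Scale so that $r_i=n$ before them; each step changes $r_i$ by a factor $1+O(\xi)$. Fix $j,k\ne i$ with $r_k\le r_j$, and put

$$h=\|y_j-y_k\|,\qquad P=r_jr_k\angle(y_j,y_k)^2.$$

By (2),

$$h'^2\le(1+\xi)h^2-cP^{3/2}.\tag{14}$$

Suppose $P\le c_4h^2$ for a small constant $c_4$. With unit vectors $e_j,e_k$ along $y_j,y_k$, write

$$y_j'-y_k'=(r_j-r_k)F(e_j)+r_k\big(F(e_j)-F(e_k)\big).$$

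Here $(r_j-r_k)^2\ge h^2-P$, and the last term has norm at most $L\sqrt P$. So $y_j'-y_k'$ is within angle $O(\sqrt{c_4})$ of $F(e_j)$. On the other hand, $y_j'$ has norm at most $C$, and its component orthogonal to $F(e_j)$ has norm at least $\|b^{e_j}\|\ge m/3$. Hence $y_j'$ and $y_k'$ span a parallelogram of area at least $ch'$, which gives $P'\ge ch'^2$.

Thus $P\ge ch^2$ before at least one of the two steps. By (14), the two steps multiply the normalized distance $h$ by at most $1+C\xi-ch$. It follows that $\omega\le\omega_*$ after $C\omega_*^{-2}$ consecutive typical steps. A union bound gives (I).

*Proof of (II).* It suffices to treat a stretch of $N_1=\lfloor n^{c_2}\rfloor\le N$ layers. Fix $k\ne i$, and let $D$ be the gate matrix of $y_k$. From the second layer of the stretch on, evolve an auxiliary nonzero vector by $v'=DWv$. We compare all differences $y_j-y_k$ with this one vector.

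Stop also at the first step that is atypical for $y_i$, $y_k$ or $v$. For small $c_2$ this has probability at most $1/N_1$. After a typical step, (3) shows that the negative part of $y_k$ has norm at least $cm$, while that of $y_i$ has norm $O(r_i/n)$. Hence, before stopping,

$$r_j\le Cr_k\quad(j\ne i),\qquad\angle(y_i,y_k)\ge c.\tag{15}$$

Fix $j\ne i$ with $u=y_j-y_k\ne0$. Put $\tilde u=DWu$ and $\Delta=\|u'\|^2-\|\tilde u\|^2$. Then $\mathbb E\Delta=-\mathcal L$, with $\mathcal L$ as in (2) for the pair $y_j,y_k$. The vectors $u'$ and $\tilde u$ differ only where the gates of $y_j$ and $y_k$ differ. Standard normals with correlation $\cos\theta$ satisfy $\mathbb E[g_1^2+|g_1g_2|;\,g_1g_2<0]\le C\theta^3$. With (15), this gives

$$\mathbb E|\Delta|+\mathbb E\|u'-\tilde u\|^2\le C\mathcal L.$$

Let $q=N_1^{-0.4}$ and $H(w)=\operatorname{Re}\big[(w/\mathrm i)^q\big]$. Then $H\asymp|w|^q$, and the angular derivative of $\log H$ is $O(q^2)$. Put $w=z(v,u)$ and $\tilde w=z(v',\tilde u)$. On a step that does not stop the process, $H(w')\le2H(w)$. If in addition $\|\tilde u\|^2/\|u\|^2$ is within $\xi$ of one, then $H(\tilde w)=(1+O(q))H(w)$, and

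$$H(w')-H(\tilde w)\le H(w)\Big[\frac q2\cdot\frac{\Delta+C\xi|\Delta|}{\|u\|^2}+Cq^2\frac{\|u'-\tilde u\|}{\|u\|}\Big].$$

For a small constant $\xi$, the bracket has mean at most $-cq\mathcal L/\|u\|^2+Cq^2\sqrt{\mathcal L}/\|u\|\le Cq^3$. Lemma 4 now gives

$$\mathbb E[H(w');\text{no stop}]\le(1+Cq^3+Ce^{-cd})H(w)\le(1+1/N_1)H(w).$$

Put $x=N_1^{0.45}$. By the maximal inequality, except with probability $CnN_1e^{-qx}$,

$$\frac{\|u_t\|}{\|v_t\|}\le e^x\frac{\|u_s\|}{\|v_s\|}\quad\text{for all }j\ne i\text{ and all }s\le t\text{ before stopping}.\tag{16}$$

It remains to follow $\|v\|/r_i$. By sign symmetry, $\|v'\|/\|v\|$ and $\|F(y_i)\|/r_i$ have the same law. Clip their logarithms to $[-\frac12,\frac12]$, and let $\Lambda$ be the stopped martingale whose increments are the differences of the clipped values. Before stopping, $\Lambda$ equals $\log(\|v\|/r_i)$ up to a fixed constant and an error $O(N_1/n)$.

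The increments of $\Lambda$ have conditional variance at least $c/d$. Indeed, $\|v'\|^2/\|v\|^2-\|F(y_i)\|^2/r_i^2$ is an average of $d$ centered i.i.d. terms with bounded fourth moment. By (15), the event that a neuron is on for $y_i$ and off for $y_k$ contributes at least $c$ to the variance of each term. By the Paley–Zygmund inequality, the average exceeds $c/\sqrt d$ in absolute value with probability at least $c$. Clipping occurs with probability $o(1)$.

Let $\Gamma_t=\max_{s\le t}\Lambda_s-\Lambda_t$. Define a convex increasing function $f$ on $[-1,\infty)$ by $f(-1)=0$ and $f'(y)=\min(y+1,3x)$. Before stopping,

$$\mathbb Ef(\Gamma')\ge f(\Gamma)+\frac cd\,1_{\Gamma\le2x}.$$

Doob's inequality gives $\mathbb Ef(\Gamma_{N_1})\le Cx\sqrt{N_1}$. So the expected number of layers with $\Gamma\le2x$ is at most $CdN_1^{0.95}$. At every other layer, (16) applied from the time of the maximum gives $\omega\le Ce^{-x}$. This proves (II). ∎

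**Completing the proof.** By Lemma 9, we may condition on an index $i$ leading at layer $T$. Take $\omega_0=c_0/(8BL^2)$ in Lemma 10. Then choose $\nu\le\eta$ and $\rho_1\le\rho$ with $\nu+2\sqrt{\rho_1}\le c_3/2$. Put $T_\infty=\lfloor2^{(1+\nu)d}\rfloor$ and divide $[T,T_\infty]$ into windows of $N$ layers. Call a window *regular* if $i$ dominates at its first layer.

We exclude three events up to layer $T_\infty$.

1. Some step is unbounded, or Lemma 7(a) fails from some layer at which $i$ leads. This has probability at most $2^{-7d}$.
2. A $\rho$-crash of $i$ occurs within $3T$ steps after layer $T$ or after another such crash. This has probability at most $3T2^{-(1-\eta)d}(1+T_\infty2^{-(1-\eta)d})\le C2^{-5\eta d}$.
3. In a regular window, a $\rho_1$-crash of $i$ occurs from a clean layer with $\omega>\omega_0$. By Lemma 10 and (4), this has probability at most $2T_\infty e^{-c_3d}2^{-d}e^{2\sqrt{\rho_1}d}\le2e^{-c_3d/2}$.

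Outside these events $i$ dominates at layer $2T$, which is item 1.

We show by induction that $i$ leads right after each of its $\rho$-crashes. It led at the previous crash, or at layer $T$, at least $3T$ steps earlier. So it dominates from the start of the current window until the crash.

If the step is not a $\rho_1$-crash, then $r_i'\ge\rho_1r_i/2$ and $r_j'\le Cr_i/n$ for $j\neq i$. So $i$ leads.

If it is a $\rho_1$-crash, then $\omega\le\omega_0$. The mean of the other points is $\bar y=-y_i/(n-1)$, and all their images lie within $L\omega_0r_i/n$ of $F(\bar y)$. Since $F(y_i)$ and $F(-y_i)$ have disjoint supports,

$$\|F(y_i)-F(\bar y)\|\ge\|Wy_i\|/n\ge r_i/(Ln).$$

Therefore $r_j'/r_i'\le4L^2\omega_0+2/n\le c_0/B$, and again $i$ leads.

Domination returns within $T$ steps of each crash, and crashes are $3T$ steps apart. Consequently at least $T_\infty/(3N)$ complete windows are regular.

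At a layer with $\omega\le1/\log n$, we have $\|y_j-\bar y\|\le\|\bar y\|/\log n$ for all $j\ne i$. Take a standard Gaussian row $\mathsf w$. With probability at least $1-1/n$, all the numbers $\mathsf w(y_j-\bar y)$ are at most $2\|\bar y\|/\sqrt{\log n}$. So a neuron is off for all $j\ne i$ with probability at least $\frac12-2/\sqrt{\log n}$. These $n-1$ points therefore merge in the next step with probability at least $\pi_0=2^{-(1+\nu/2)d}$.

Given the past at the start of a regular window, let $\pi_1$ be the probability that they have merged by its end. The whole window is clean with probability $1-o(1)$. By Lemma 10, it has on average at least $N/2$ layers with $\omega\le1/\log n$. Counting only those before the merger gives $\pi_1\ge\pi_0(N/2-N\pi_1)$, so $\pi_1\ge\pi_0N/4$.

The probability that $T_\infty/(3N)$ regular windows pass without a merger is thus at most $\exp(-c2^{\nu d/2})$. By Theorem 1, the merger gives $J=\{i\}$ and $\tau\le T_\infty$. This is item 2. ∎

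## Appendix F. Proof of Theorem 3

We may assume $n$ is large. Put $q=k/n\le2^{1-d}$. Start with $n-k$ points at $0$ and $k$ points at $1+\lambda_j$, where the $\lambda_j$ sum to zero and have spacing $n^{-9}$. Define $u_0=v_0=1$ and

$$u'=(1-q)DWu+q(I-D)Wu,\qquad v'=DWv,$$

where $D$ is the gate matrix of $u$. As long as the $k$ outer points all have gate matrix $D$, they equal $(1-q)u+\lambda_jv$ after centering, and the remaining points equal $-qu$.

Let $w=z(u,v)$ and $H(w)=\operatorname{Re}\big[(w/\mathrm i)^{1/2}\big]\asymp|w|^{1/2}$. If $D=0$, then $w'=0$. Otherwise put $\tilde w=z(DWu,DWv)$. Then

$$H(w')\le(1+Cq+C\varphi)H(\tilde w),\qquad\varphi=\angle(u',DWu)\le2\min\{1,\ q\|g^-\|/\|g^+\|\}.$$

Here $g^\pm$ are the positive and negative parts of the standardized vector $Wu$. Also $H(\tilde w)\le CH(w)(1+\|Dh\|/\|g^+\|)^{1/2}$, where $h$ is a standard Gaussian vector independent of $Wu$.

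Given $\ell\ge2$ open gates, $\|g^+\|$ is a chi variable with $\ell$ degrees of freedom. The conditional mean of $\varphi H(\tilde w)$ is then at most $Cq\sqrt{d/\ell}\,H(w)$, which averages to at most $CqH(w)$. The case $\ell=1$ has probability $d2^{-d}$. There we use $\varphi\le2(q\|g^-\|/\|g^+\|)^{1/3}$ and the finiteness of the normal moment of order $-5/6$. With Lemma 4,

$$\mathbb EH(w')\le(1+Cq+Cd^22^{-d}q^{1/3})H(w)\le(1+C2^{-d})H(w).$$

Run $N=\lceil c2^d\log n\rceil$ steps with $c$ small. By the maximal inequality, $|w|\le n^2$ throughout, except with probability $Cn^{-1/2}$. While this holds, each outer point is within angle $Cn^{-6}$ of $u$. The probability that some gate differs from $D$ is then at most $CNkdn^{-6}\le C/n$.

At each step, the events $D=0$ and $D=I$ each have probability $2^{-d}$. Both occur within $N$ steps, except with probability $2n^{-c}$. At the first of these events, all preactivations of the outer points are strictly negative. At the second, all preactivations of the remaining points are strictly negative.

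For fixed weights, these strict inequalities persist under small changes of the input. By Fatou's lemma, we can replace the zeros by distinct numbers so close to zero that the probability of the two events drops by at most $1/n$. The resulting batch is $\frac n{3k}$-spread. On the two events each group merges, so Theorem 1 gives $|J|=k$. ∎
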